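# Limits of Inverting Gaussian Convolutional Generative Networks from Worst-Case Partial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Ayaz and Karaman studied how to recover the latent code of a 2-layer convolutional ReLU generator with Gaussian weights from a subset of its pixels. They left open how large the sampling rate $r$ must be. We answer this question for noiseless observations and worst-case masks that reveal a fraction $r$ of every output patch. The networks have stride equal to kernel size, $k$ input channels, between $k^{1+\delta}$ and $k^{3-\delta}$ hidden channels, and an output layer of sufficiently large polynomial width.

Unless NP = RP, the infimum of the angular errors achievable in polynomial time is an explicit function $\alpha(r)$. It equals $90^\circ$ for $r\le 1/4$ and decreases to zero at $r=1/2$, above which exact recovery is easy. The lower bound holds even when the observed pixels determine the code uniquely. The reduction leaves the weights random and encodes a Boolean circuit in the mask and the pixel values alone.

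## 1 Introduction

To inpaint an image with a generative network, one looks for a latent code whose output agrees with the observed pixels. This is NP-hard for specially designed weights [5]. The usual way around that obstacle is to assume that the weights are Gaussian and the layers are expansive.

Ma, Ayaz and Karaman [1] brought this approach to convolutional networks and pixel sub-sampling. Their Theorem 4 asserts that the loss landscape stays favorable under an *arbitrary* mask of fixed rate $r$, once the last layer is wide enough. They ask for a characterization of the minimal rate.

Some restriction on the mask is necessary. About half of the output pixels are zero, and a mask that shows only those cannot distinguish $z$ from $2z$. This is a lack of information, and it leaves the algorithmic question open: *if the observed pixels do determine the code, do Gaussian weights and expansivity allow us to find it, or at least its direction?* We show that they do not, and we determine how much accuracy is lost at each rate.

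### 1.1 Related Work

Hand and Voroninski [2] analyzed the landscape of expansive Gaussian networks under Gaussian measurements. Huang et al. [3] gave a convergent algorithm. Daskalakis et al. [4] reduced the required expansion to a constant, including for the model of [1]. Lei et al. [5] invert fully observed random networks layer by layer, and our exact recovery statement for $r>1/2$ is their argument applied to a mask. The injectivity threshold of a Gaussian layer was studied in [6] and determined in [7]. These works do not address the complexity of inversion under worst-case masks.

On the negative side, Lei et al. [5] proved NP-hardness for two layers with binary codes and for four layers with real codes. Hardness of approximation [8] and fine-grained lower bounds [9] followed. Soltanalian [10] showed that exact verification remains hard when adversarial weights are slightly perturbed at random. All of these reductions write the instance into the weights. Our networks are Gaussian and injective, and they are easy to invert when fully observed.

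Several of our tools have precedents. Williams et al. [11] showed that tuning only the biases of a random network gives universal approximation. We need a version with polynomial width and control of derivatives, inside a network that has no biases. We use zero pixels as sign measurements, as in one-bit compressed sensing [12]. Our algorithm uses the Hermite-tensor dimension reduction of Diakonikolas et al. [13] and a volume inequality of Bezdek and Schneider [14].

### 1.2 Contribution

Under the assumptions of Section 2.1, we obtain three results.

- For every $r<1/2$, no polynomial-time algorithm beats the angular error $\alpha(r)$ by a constant unless NP = RP, even when the code is unique. For $r\le1/4$, this is the error of a random guess.
- For every $r<1/2$, it is NP-hard under randomized reductions to decide whether the observations admit a second code.
- The error $\alpha(r)+\eta$ is achievable in polynomial time for every $\eta>0$, if the output width is a large enough polynomial.

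The main idea is that the latent code can supply the missing biases. We place the code where many hidden neurons are about to switch, and we set their offsets so that together they compute a prescribed quadratic system. The nonzero pixels impose this system. The zero pixels exclude every solution outside the programmed regions.

## 2 Problem Statement

We use the generator of [1]. It has two transposed convolutions with kernel size and stride $\ell$, channel counts $C_0,C_1,C_2$, no biases, and the ReLU $\sigma$ after each layer. Put
$$k=C_0,\qquad n=C_1,\qquad N=C_2\ell .$$
Different latent sites do not interact, so we consider a single site. The results apply site by site to larger inputs. After a permutation of the pixels,
$$G(z)=\big(\sigma(Vh_m(z))\big)_{m=1}^{\ell},\qquad h_m(z)=\sigma(W^{(m)}z), \tag{1}$$
where $W^{(m)}\in\mathbb R^{n\times k}$, and $V\in\mathbb R^{N\times n}$ is shared.

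We call the $\ell$ blocks in (1) *patches*. A sub-sampling matrix, or *mask*, has *rate $r$* if it reveals at least $rN$ pixels of every patch. Such a mask also has rate at least $r$ in the sense of [1]. The problem is as follows.

**Let:** $z^\diamond\in\mathbb R^k$ with $1/2\le\|z^\diamond\|\le2$, and let $A$ be a mask of rate $r$.

**Given:** the weights, $A$, and $y=AG(z^\diamond)$, with the promise that $z^\diamond$ is the only solution of $AG(z)=y$ in $\mathbb R^k$.

**Find:** $\hat z\ne0$ that makes the angle $\angle(\hat z,z^\diamond)$ small.

An algorithm *achieves error $\alpha$* if, for all large $k$, the following holds with probability at least $3/4$ over the weights. For every admissible pair $(A,z^\diamond)$, the output satisfies $\angle(\hat z,z^\diamond)\le\alpha$ with probability at least $3/4$ over the algorithm's coins. In particular, the mask and the code may depend on the weights.

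### 2.1 Notation and Assumptions

All entries of $W^{(1)},\dots,W^{(\ell)},V$ are independent $\mathcal N(0,1)$. Other variances only rescale $G$. The dimensions are polynomial-time computable functions of $k$, and for some fixed $\delta\in(0,1)$,
$$k^{1+\delta}\le n\le k^{3-\delta},\qquad n^8\le N\le k^{O(1)}. \tag{2}$$
Both expansivity conditions of [1] therefore hold with polynomial room to spare.

"With high probability" (w.h.p.) means with probability $1-o(1)$ as $k\to\infty$. Algorithms may request any polynomial number of digits of a real input. Zero pixels are marked as such. We call them *dark*, and we call the other pixels *bright*.

The angle map of a wide ReLU layer [1, 2] is
$$g(\varphi)=\arccos\frac{(\pi-\varphi)\cos\varphi+\sin\varphi}{\pi}.$$
It increases strictly from $[0,\pi]$ onto $[0,\pi/2]$, and $g(\varphi)\le\varphi$. Define
$$\alpha(r)=\begin{cases}\pi/2,& r\le 1/4,\\ \tfrac12\,g^{-1}(\pi-2\pi r),& 1/4\le r\le1/2,\\ 0,& r\ge1/2.\end{cases}$$
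For example, $\alpha(0.3)\approx45.5^\circ$ and $\alpha(0.4)\approx19.5^\circ$.

## 3 Main Results

**Theorem 1** (Hardness under partial measurements). *Assume (2), and fix $0<r<1/2$ and $0<\eta\le\alpha(r)$. If a randomized polynomial-time algorithm achieves error $\alpha(r)-\eta$ at rate $r$, then* NP = RP.

The theorem holds for every polynomial output width $N\ge n^8$. Widening the last layer, which is how [1] compensates for sub-sampling, therefore does not help.

**Proof Outline:** The full proof is in Section Sup.2. We choose two codes $z^0,z^1$ at angle $\varphi$ at which the same group of hidden neurons has zero input. We reveal $k$ bright pixels that nearly agree at the two codes. Their Jacobian is square, so it has several small singular values. Along the corresponding directions, the switching neurons can outweigh the rest of the network. We use them to encode one circuit near $z^0$ and another near $z^1$.

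We then reveal the pixels that are dark, with a small margin, at both codes. They form a fraction $(\pi-g(\varphi))/2\pi-o(1)$ of each patch, and they confine all solutions to the two programmed regions. An estimate with error below $\varphi/2$ tells us which circuit is satisfiable. □

The construction preserves the number of solutions, which has a further consequence.

**Corollary 2** (Recognizing sufficient measurements). *Assume (2) and fix $0<r<1/2$. Given the weights, a mask of rate $r$, and observations produced by some code, it is NP-hard to decide whether a second code produces them, and #P-hard to count the codes. The reductions are randomized, and the weights are Gaussian.*

The next result shows that Theorem 1 is tight.

**Theorem 3** (A matching algorithm). *Assume (2), and fix $r\in(0,1]$ and $\eta>0$.*

*(a) If $r>1/2$, then w.h.p. every code can be recovered from every mask of rate $r$ by solving two linear systems.*

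*(b) There is a constant $K=K(r,\eta)$ such that, if $N\ge n^K$, a polynomial-time algorithm achieves error $\alpha(r)+\eta$.*

*Neither part uses the uniqueness promise.*

**Proof Outline:** The full proof is in Section Sup.3. If a patch shows $n$ bright pixels, linear algebra finds the code. Otherwise, low-order moments of the dark rows yield a short list of candidates, one of which is close to the truth. We output the center of the smallest spherical cap containing the list. A convexity argument shows that the worst list has two points, as in the lower bound. □

## 4 Conclusion

For worst-case masks and the networks above, there are two thresholds unless NP = RP. Polynomial-time estimation beats a random guess precisely when $r>1/4$. Exact recovery is hard below $r=1/2$ and easy above it. A promise of uniqueness does not improve the achievable angular error at any rate.

The results are asymptotic, and the polynomial overhead of the reduction is very large. The hard masks depend on the weights, so the lower bound does not apply to uniformly random masks. It also relies on high-precision observations. Hidden widths outside (2) and overlapping kernels remain open.

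# Supplementary Materials

## Sup.1 Notation and Standard Facts

Write $W=W^{(1)}$ and $h=h_1$. Let $w_j$ and $v_i$ be the rows of $W$ and $V$. Matrix norms are spectral unless marked $F$, and $\partial$ denotes a Jacobian. The constants $c,C>0$ may depend on the fixed parameters. We use five known facts.

**(F1)** [15] The singular values of a standard Gaussian $m\times m'$ matrix with $m\ge m'$ lie within $\sqrt{m'}+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$.

**(F2)** [16] For $j\le d/2$, the $j$-th smallest singular value of a standard Gaussian $d\times d$ matrix lies in $[cj/\sqrt d,\,Cj/\sqrt d]$, with probability at least $1-Ce^{-cj^2}$.

**(F3)** Take $m$ i.i.d. samples $X_i$, a class of sets $\mathcal C$ of VC dimension $v$, and a function $f$ with $\mathbb Ef^2\le1$. Symmetrization and Sauer's lemma give
$$\mathbb E\sup_{S\in\mathcal C}\Big|\frac1m\sum_i (f1_S)(X_i)-\mathbb E f1_S\Big|\le C\sqrt{\frac{v\log m}m}.$$
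Also, w.h.p. the sample meets every set in $\mathcal C$ of probability at least $Cv\log m/m$ [17]. Intersections of a bounded number of half-spaces in $\mathbb R^n$ have VC dimension $O(n)$.

**(F4)** ([2]; see [1, Lemma Sup.1].) Under (2), w.h.p. and uniformly over patches $m$ and unit vectors $z,z'$,
$$\tfrac2n\,h_m(z)\cdot h_m(z')=\cos g(\angle(z,z'))+o(1),\qquad \big\|\tfrac2nW^\top h(z)-z\big\|=o(1).$$

**(F5)** [14] A spherically convex body of inradius $\rho$ occupies at most a fraction $\rho/\pi$ of the sphere.

## Sup.2 Proof for Theorem 1

Set
$$t=\lfloor k^{\delta/1200}\rfloor,\quad \lambda=\sqrt{n/k},\quad R=\lceil t^{10}\lambda\rceil,\quad p=t^{102},\quad d=k-2 .$$
By (2), $\lambda\ge t^{600}$ and $R=o(k)$, and all dimensions are polynomial in $t$.

A *penalty* is a polynomial $f$ of degree at most two in $q<t$ variables that is nonnegative on $\{0,1\}^q$ and has integer coefficients of absolute sum at most $t$. Let $\#f$ be its number of zeros in $\{0,1\}^q$.

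**Proposition Sup.1.** *Fix $\varphi\in(0,\pi)$. A randomized polynomial-time procedure takes the weights and two penalties $f_0,f_1$. It returns unit vectors $z^0,z^1$ at angle $\varphi$, a mask $A$, and a vector $y$. For each pair of penalties, w.h.p.:*

1. *$A$ has rate $(\pi-g(\varphi))/2\pi-o(1)$;*
2. *every solution of $AG(z)=y$ lies within $1/n$ of $z^0$ or $z^1$;*
3. *for $\iota=0,1$, exactly $\#f_\iota$ solutions lie within $1/n$ of $z^\iota$.*

Sections Sup.2.1–Sup.2.3 prove the proposition.

### Sup.2.1 Programming the Hidden Neurons

Given a penalty $f$, define $Q:\mathbb R^p\to\mathbb R^p$ as follows, where $s=t^2(\xi_1,\dots,\xi_q)$:
$$Q_i(\xi)=\begin{cases}s_i(s_i-1),& i\le q,\\ (1+\xi_{q+1})^2-1+2f(s),& i=q+1,\\ \xi_i,& i>q+1.\end{cases}$$
The entries of all the Hessians $\nabla^2Q_i$ have total absolute sum at most $Ct^5$.

**Lemma Sup.2.** *Let $t$ be large. Suppose that $\tilde Q-Q$ vanishes at $0$ and is $t^{-9}$-Lipschitz on the closed unit ball. Then $\tilde Q$ has exactly $\#f$ zeros in this ball, each of norm at most $t^{-3/2}+t^{-7}$.*

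*Proof.* At a zero of $\tilde Q$ we have $\|Q(\xi)\|\le t^{-9}$. So each $s_i$ is within $2t^{-9}$ of a bit $\bar s_i$, and $|f(s)-f(\bar s)|\le5t^{-8}$. If $f(\bar s)\ge1$, then $Q_{q+1}(\xi)\ge1-10t^{-8}$, a contradiction. Hence $f(\bar s)=0$, and
$$|\xi_{q+1}|\le|\xi_{q+1}(2+\xi_{q+1})|\le11t^{-8}.$$
Thus $\xi$ lies within $t^{-7}$ of $\bar\xi=(t^{-2}\bar s,0)$.

Conversely, let $f(\bar s)=0$ and $J=\partial Q(\bar\xi)$. This matrix is triangular, with diagonal entries $\pm t^2$, $2$ and $1$. Its only off-diagonal entries are $2t^2\nabla f(\bar s)$, in row $q+1$. So $\|J^{-1}\|\le Ct$.

On the ball of radius $t^{-7}$ about $\bar\xi$, the map $\xi\mapsto\xi-J^{-1}\tilde Q(\xi)$ has Lipschitz constant at most $Ct(t^5t^{-7}+t^{-9})\le1/2$. It moves the center by at most $Ct^{-8}$, so it has exactly one fixed point in the ball. The balls for different $\bar s$ are disjoint. □

**Lemma Sup.3.** *Let $M$ be a fixed $d\times d$ matrix whose singular values $\mu_1\le\dots\le\mu_d$ satisfy*
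$$\mu_t\le Ct\lambda,\qquad \mu_j\ge cj\lambda\quad(j\ge t). \tag{Sup.1}$$
*Let $B\in\mathbb R^{d\times R}$ and $Y\in\mathbb R^{R\times d}$ be independent standard Gaussian matrices, and let $f$ be a penalty. One can efficiently sample $b\in[-t,t]^R$ and compute $\bar y$ with $\|\bar y\|\le2t\lambda$ such that, w.h.p., the equation*
$$M\zeta+B\,[\sigma(Y\zeta+b)-\sigma(b)]=\bar y \tag{Sup.2}$$
*has exactly $\#f$ solutions with $\|\zeta\|\le1$, each of norm at most $2t^{-3/2}$.*

*Proof.* By rotation invariance, assume $M=\operatorname{diag}(\mu_j)$. Write $\zeta=(\xi,\zeta')$ with $\xi\in\mathbb R^p$, and use subscripts $1,2$ for the corresponding blocks of $M,B,Y$. Put
$$\Delta=\operatorname{diag}(\lambda,\dots,\lambda,\mu_{t+1},\dots,\mu_p)\succeq\lambda I,\qquad \bar y=(-\Delta Q(0),0),\qquad \tau=t^{-20}.$$

*Step 1: the offsets.* Rows $i>t$ of $\Delta\,\partial Q(\xi)-M_1$ vanish. Row $i\le t$ equals $l_i+\lambda(\nabla^2Q_i)\xi$, where $l_i=\lambda\nabla Q_i(0)-\mu_ie_i$. The entries of the $l_i$ have total absolute sum at most $C\lambda t^3$. For $\gamma,\omega\in\mathbb R^p$, define
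$$\Lambda_1=\frac1R\sum_{i\le t}\gamma_i\,(l_i\cdot\omega),\qquad \Lambda_2=\frac{t\lambda}R\sum_{i\le t}\gamma_i\big(\omega^\top(\nabla^2Q_i)\omega-\operatorname{tr}\nabla^2Q_i\big).$$
These involve only the first $t$ coordinates of $\gamma$ and $\omega$. If those coordinates are at most $t$ in absolute value, then $|\Lambda_1|,|\Lambda_2|\le C/t$. Let $\bar\Lambda_1,\bar\Lambda_2$ be the values clipped to $[-1/8,1/8]$.

For each $j\le R$, evaluate these functions at column $j$ of $B_1$ and row $j$ of $Y_1$. Then draw $b_j$, independently over $j$, as follows:

- with probability $\frac12+\bar\Lambda_2$, it is uniform on $[-t,t]$;
- with probabilities $\frac12(\frac12-\bar\Lambda_2)\pm\bar\Lambda_1$, it equals $\pm t$.

For $|x|<t$, this gives
$$\mathbb P(x+b_j>0\mid\gamma,\omega)=\tfrac12+\bar\Lambda_1+\big(\tfrac12+\bar\Lambda_2\big)\frac{x}{2t}.$$
For symmetric $S$, we have $\mathbb E[\omega\omega^\top(\omega^\top S\omega-\operatorname{tr}S)]=2S$. Together with $\mathbb E\gamma=0$, this yields
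$$R\,\mathbb E\Big[\gamma\omega^\top\Big(\tfrac12+\Lambda_1+\big(\tfrac12+\Lambda_2\big)\frac{\omega\cdot\xi}{2t}\Big)\Big]=\Delta\,\partial Q(\xi)-M_1 .$$

Let $D^\circ(\xi)=\operatorname{diag}(Y_1\xi+b>0)$ and $\|\xi\|\le1$. The probability that clipping occurs or that $|\omega\cdot\xi|\ge t$ is at most $Cte^{-t^2/2}$. By Cauchy–Schwarz, $\mathbb E[B_1D^\circ(\xi)Y_1]$ is therefore within $o(1)$ of $\Delta\,\partial Q(\xi)-M_1$, uniformly in $\xi$.

Apply (F3) to each of the $p^2$ entries, sum, and use Markov's inequality. W.h.p.,
$$\sup_{\|\xi\|\le1}\|M_1+B_1D^\circ(\xi)Y_1-\Delta\,\partial Q(\xi)\|\le Ctp^2\sqrt{pR\log R}\le t^{262}\sqrt\lambda\le\lambda t^{-10}. \tag{Sup.3}$$
Also $\mathbb P(|\omega\cdot\xi+b_j|\le\tau)\le\tau$. So by (F3), w.h.p. for all $\|\xi\|\le1$, at most $2\tau R$ entries of $Y_1\xi+b$ lie in $[-\tau,\tau]$.

*Step 2: eliminating $\zeta'$.* Let $X=Y_2M_2^{-1}B_2$. By (Sup.1),
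$$\mathbb E\|X\|_F^2=R\,\mathbb E\|M_2^{-1}B_2\|_F^2=R^2\sum_{j>p}\mu_j^{-2}\le Ct^{-82}.$$
So w.h.p. $\|X\|\le\tau^2$ and $\sqrt R\,\|M_2^{-1}B_2\|\le\tau^2$. By (F1), also $\|B_1\|,\|Y_1\|\le2\sqrt R$.

Let $a$ denote the bracket in (Sup.2). The second block of (Sup.2) is equivalent to
$$\zeta'=-M_2^{-1}B_2a,\qquad a=\sigma(Y_1\xi-Xa+b)-\sigma(b).$$
The last equation is a contraction in $a$. It defines a $3\sqrt R$-Lipschitz function $a(\xi)$ with $a(0)=0$, and it follows that $\|\zeta'\|\le3\tau^2\|\xi\|$. The first block of (Sup.2) becomes $\tilde Q(\xi)=0$, where
$$\tilde Q(\xi)=Q(0)+\Delta^{-1}\big(M_1\xi+B_1a(\xi)\big).$$

*Step 3: comparing derivatives.* Let $D=\operatorname{diag}(Y_1\xi-Xa+b>0)$. Wherever $a$ is differentiable, $\partial a=D(Y_1-X\,\partial a)$. This includes coordinates with zero input, since such a coordinate of $a$ is at its minimum. Hence $\partial a=(I+DX)^{-1}DY_1$, and
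$$\|B_1\partial a-B_1DY_1\|\le8\tau^2R.$$

For $\|\xi\|\le1$ we have $\|Xa\|\le3\tau^2\sqrt R$, so at most $9\tau^2R$ entries of $Xa$ exceed $\tau$ in absolute value. Thus $D$ and $D^\circ$ differ in at most $3\tau R$ positions.

Note that $p\le\tau R$. By (F1) and a union bound, w.h.p. every submatrix formed by $\lceil3\tau R\rceil$ columns of $B_1$, or by that many rows of $Y_1$, has norm at most $C\sqrt{\tau R\log R}$. Therefore
$$\|B_1(D-D^\circ)Y_1\|\le C\tau R\log R\le C\lambda t^{-10}\log t .$$
Together with (Sup.3), these bounds give $\|\partial\tilde Q-\partial Q\|\le t^{-9}$ almost everywhere in the unit ball. Since $\tilde Q-Q$ is Lipschitz there, Lemma Sup.2 applies. The bound on $\zeta'$ completes the proof. □

### Sup.2.2 The Bright Pixels

Put $\varepsilon=n^{-2}$ and $H=\{1,\dots,R\}$. Let $W_H$ consist of the rows of $W$ indexed by $H$. Choose a uniformly random orthonormal pair in $\ker W_H$, and let $E$ be its span.

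Use coordinates $\mathbb R^k=E\oplus\mathbb R^d$ and write $W=[W_E\mid\Omega]$. By rotation invariance, the rows of $W_E$ in $H$ vanish, and all other entries of $W$ are independent standard Gaussians.

Take $z^0=(1,0)$ and $z^1=(\cos\varphi,\sin\varphi)$ in $E$. For $\iota=0,1$, let $e^\iota\in E$ be a unit vector orthogonal to $z^\iota$, and put
$$D_\iota=\operatorname{diag}(Wz^\iota>0),\qquad h^\iota=h(z^\iota),\qquad S_\iota=\{j: w_j\cdot z^\iota>0>w_j\cdot z^{1-\iota}\}.$$
The following hold w.h.p.

**(W1)** $\|W^{(m)}\|\le2\sqrt n$ for all $m$, and $|w_j\cdot z^\iota|\ge1/(nt)$ for all $j\notin H$. This follows from (F1) and union bounds.

**(W2)** $\|W_{S_\iota}z\|\ge c\sqrt n\,\|z\|$ for all $z$. Indeed, $S_\iota$ depends only on $W_E$ and has size $\Theta(n)$. Both diagonal blocks of $W_{S_\iota}^\top W_{S_\iota}$ are at least $cnI$, by the law of large numbers and (F1). The off-diagonal block has norm $O(\sqrt{kn})=o(n)$.

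**(W3)** All singular values of $[h^0,h^1,D_\iota We^\iota]$ are $\Theta(\sqrt n)$. Outside $H$, the columns are samples of three functions of a planar Gaussian vector. On the sector defining $S_\iota$, one function vanishes and the other two are independent linear forms. So the three functions are linearly independent, and the law of large numbers applies.

Let $\mathcal I$ consist of the first $k$ indices $i\le n^4$ for which
$$\sqrt n\le v_i\cdot h^0\le2\sqrt n,\qquad |v_i\cdot(h^0-h^1)|\le\varepsilon . \tag{Sup.4}$$
By (W3), each index qualifies with probability at least $cn^{-5/2}$, so $\mathcal I$ exists w.h.p. The corresponding pixels of the first patch will be the bright pixels.

Put $\Phi(z)=V_{\mathcal I}h(z)$ and $L_\iota=V_{\mathcal I}D_\iota W$. Let $\mathcal B_\iota$ be the ball of radius $\varepsilon t^2$ about $z^\iota$. By (W1), every neuron outside $H$ keeps its sign on this ball, with margin $1/(2nt)$. Hence
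$$\Phi(z)=L_\iota z+V_{\mathcal I,H}\,\sigma(W_Hz)\qquad(z\in\mathcal B_\iota). \tag{Sup.5}$$
Let the rows of $\Pi_\iota\in\mathbb R^{d\times k}$ be an orthonormal basis of $(L_\iota E)^\perp$. Put
$$M_\iota=\Pi_\iota V_{\mathcal I}D_\iota\Omega,\qquad B^\iota=\Pi_\iota V_{\mathcal I,H}.$$

**Lemma Sup.4.** *For each $\iota$, the matrices $B^\iota$ and $\Omega_H$ are independent standard Gaussians, independent of $M_\iota$. Moreover, w.h.p.:*

1. *$M_\iota$ satisfies (Sup.1);*
2. *$\|L_\iota\|+\|V_{\mathcal I,H}\|\|W_H\|\le C\sqrt{kn}$;*
3. *$\|L_\iota e\|\ge c\sqrt{kn}\,\|e\|$ for all $e\in E$;*
4. *every $u\in\mathbb R^k$ equals $L_0\chi^0-L_1\chi^1$ for some $\chi^0,\chi^1\in\ker\Omega_H\subset\mathbb R^d$ of norm at most $C\|u\|/\sqrt{kn}$.*

*Proof.* Let $P$ be the orthogonal projection onto $D_0W(E)+D_1W(E)$. It depends only on $W_E$, has rank at most $4$, and vanishes on the coordinates in $H$. The selection (Sup.4) depends on $V$ only through $VP$.

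Condition on $W_E$, $\mathcal I$ and $V_{\mathcal I}P$, which fixes $\Pi_\iota$. Then
$$V_{\mathcal I}=V_{\mathcal I}P+\Gamma(I-P)=\Gamma+Z,$$
where $\Gamma$ is a standard Gaussian matrix independent of $\Omega$, and $Z=(V_{\mathcal I}-\Gamma)P$ has rank at most $4$. By (Sup.4) and (W3), each row of $V_{\mathcal I}P$ has a bounded component in $\operatorname{span}(h^0,h^1)$. Its remaining coordinates, at most two, are Gaussian. So $\|Z\|\le C\sqrt k$ w.h.p.

We have $V_{\mathcal I,H}=\Gamma_{\cdot,H}$. The matrix $M_\iota$ uses only the columns of $\Gamma$ and the rows of $\Omega$ outside $H$. This proves the independence claim.

(1) By (F1), all singular values of $D_\iota\Omega$ are $\Theta(\sqrt n)$. So $\Pi_\iota\Gamma D_\iota\Omega$ is a $d\times d$ standard Gaussian matrix times a matrix with singular values $\Theta(\sqrt n)$. Apply (F2) for $t-4\le j\le d/2$, and monotonicity for larger $j$. The term containing $Z$ shifts the indices of the singular values by at most $4$.

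(2) On the range of $D_\iota W$, the map $\Gamma$ is a $k\times k$ Gaussian matrix. Use (F1) and the bound on $Z$.

(3) By (Sup.4), $\|L_\iota z^\iota\|\ge\sqrt{kn}/2$. Now condition only on $W_E$, $\mathcal I$, $V_{\mathcal I}h^0$ and $V_{\mathcal I}h^1$. By (W3), $L_\iota e^\iota$ is then a fixed vector plus $\Theta(\sqrt n)$ times a standard Gaussian vector. Its distance from the line through $L_\iota z^\iota$ is therefore at least $c\sqrt{kn}$ w.h.p. Combine this with (2).

(4) By (W2), the map $(\chi^0,\chi^1)\mapsto D_0W\chi^0-D_1W\chi^1$ expands norms by at least $c\sqrt n$. The image of $(\ker\Omega_H)^2$ meets $\ker P$ in a subspace of dimension at least $2(d-R)-4\ge3k/2$, and this subspace depends only on $W$. On it, $V_{\mathcal I}=\Gamma$. By (F1), this restriction is onto $\mathbb R^k$, with smallest singular value at least $c\sqrt k$. □

Apply Lemma Sup.3 to $(M_\iota,B^\iota,\Omega_H,f_\iota)$ to obtain $b^\iota$ and $\bar y^\iota$. The two applications need not be independent. Define
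$$x^\iota=z^\iota+\varepsilon\,\Omega_H^{+}b^\iota+\chi^\iota,\qquad \chi^\iota\in\ker\Omega_H,$$
where $\Omega_H^+$ is the pseudoinverse. Then $W_Hx^\iota=\varepsilon b^\iota$, and $\|\Omega_H^+b^\iota\|\le t$ by (F1). We choose $\chi^0,\chi^1$ so that both regions prescribe the same pixel values:
$$\Phi(x^0)+\varepsilon\Pi_0^\top\bar y^0=\Phi(x^1)+\varepsilon\Pi_1^\top\bar y^1=:y_{\mathcal I}. \tag{Sup.6}$$

When $\chi^0=\chi^1=0$, the two sides differ by at most $C\varepsilon t\sqrt{kn}$, by (Sup.4) and Lemma Sup.4(2). Inside $\mathcal B_\iota$, adding $\chi^\iota$ changes $\Phi$ by $L_\iota\chi^\iota$. So by Lemma Sup.4(4), the minimum-norm solution of a linear system satisfies (Sup.6) and
$$\|x^\iota-z^\iota\|\le C\varepsilon t .$$
In particular, all entries of $y_{\mathcal I}$ are at least $\sqrt n/2$.

**Lemma Sup.5.** *W.h.p., the equation $\Phi(z)=y_{\mathcal I}$ has exactly $\#f_\iota$ solutions within $\varepsilon$ of $x^\iota$. All of them lie within $C\varepsilon t^{-3/2}$ of $x^\iota$.*

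*Proof.* Write $z=x^\iota+\varepsilon(e+\zeta)$, with $e\in E$, $\zeta\in\mathbb R^d$ and $\|e+\zeta\|\le1$. By (Sup.5), the equation reads
$$L_\iota e+L_\iota\zeta+V_{\mathcal I,H}[\sigma(\Omega_H\zeta+b^\iota)-\sigma(b^\iota)]=\Pi_\iota^\top\bar y^\iota .$$
Applying $\Pi_\iota$ gives (Sup.2). The component in $L_\iota E$ determines $e$ uniquely from $\zeta$, and $\|e\|\le C\|\zeta\|$ by Lemma Sup.4(2) and (3). The claim follows from Lemma Sup.3. □

### Sup.2.3 The Dark Pixels

Put $\theta=\varepsilon/\sqrt t$. The mask $A$ reveals the pixels $\mathcal I$ of the first patch, with values $y_{\mathcal I}$. In each patch $m$, it also reveals, with value zero, every pixel $i>n^4$ for which
$$v_i\cdot h_m(x^0)\le-\theta\sqrt n\quad\text{and}\quad v_i\cdot h_m(x^1)\le-\theta\sqrt n . \tag{Sup.7}$$
The rows $v_i$ with $i>n^4$ are independent of everything constructed so far. By (F4), each satisfies (Sup.7) with probability $(\pi-g(\varphi))/2\pi+o(1)$. Hoeffding's inequality and a union bound over patches prove part 1 of Proposition Sup.1.

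Next, let $z$ be one of the at most $2^t$ solutions in Lemma Sup.5. Then $\|h_m(z)-h_m(x^\iota)\|\le C\sqrt n\,\varepsilon t^{-3/2}$. A Gaussian tail bound at $2\sqrt t$ standard deviations shows that w.h.p., for all such $z$, all $m$ and all $i>n^4$,
$$|v_i\cdot(h_m(z)-h_m(x^\iota))|\le C\sqrt n\,\varepsilon/t<\theta\sqrt n .$$
So all these solutions agree with the dark pixels. It remains to exclude other solutions.

**Lemma Sup.6.** *W.h.p., every solution of $AG(z)=y$ lies within $\varepsilon$ of $x^0$ or $x^1$.*

*Proof.* Let $u^\iota=h(x^\iota)$, and let $\hat u^\iota$ be its normalization. We have $\hat u^0\cdot\hat u^1\ge0$ and $\sqrt n/2\le\|u^\iota\|\le\sqrt n$. For a solution $z$, put $u=h(z)/\|h(z)\|$. This is defined because $y_{\mathcal I}\ne0$.

*The hidden vector is near a planar cone.* Let $\rho$ be the distance from $u$ to the cone generated by $u^0,u^1$, and suppose that $\rho>7\theta$. Let $\nu$ be the unit vector pointing to $u$ from its projection onto the cone. Then $\nu\cdot\hat u^\iota\le0$ and $\nu\cdot u=\rho$.

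Consider any $v$ whose projection onto $\operatorname{span}(u^0,u^1,u)$ is within $\theta$ of $\nu-3\theta(\hat u^0+\hat u^1)$. It satisfies
$$v\cdot\hat u^\iota\le-2\theta\quad(\iota=0,1),\qquad v\cdot u\ge\rho-7\theta>0.$$
Hence the set of $v$ that satisfy (Sup.7) for $m=1$ and have $v\cdot u>0$ has Gaussian measure at least $c\theta^3=cn^{-6}t^{-3/2}$. This set is an intersection of three half-spaces. Since $N\ge n^8$, (F3) shows that w.h.p. every such set contains a row $v_i$ with $i>n^4$. That row contradicts an observed zero. So $\rho\le7\theta$.

*The code is near one of two rays.* Write the projection of $u$ as a nonnegative combination of $u^0$ and $u^1$. By symmetry, assume that $u^0$ has the larger coefficient, which is at least $c/\sqrt n$. Then for some $\kappa>0$ and $\beta\in[0,1]$, the vector $z'=z/\kappa$ satisfies
$$\|h(z')-u^0-\beta u^1\|\le C\theta\sqrt n<\frac1{2nt}.$$
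On $S_0$, the vector $u^1$ vanishes and the entries of $u^0$ are at least $1/(2nt)$. So all neurons in $S_0$ are active at $z'$. Thus $\|W_{S_0}(z'-x^0)\|\le C\theta\sqrt n$, and (W2) gives $\|z'-x^0\|\le C\theta$.

*The bright pixels fix the scale.* We have $\Phi(z')=y_{\mathcal I}/\kappa$. By (Sup.6) and Lemma Sup.4(2),
$$\|\Phi(z')-y_{\mathcal I}\|\le C\theta\sqrt{kn}+2\varepsilon t\lambda\le C\theta\sqrt{kn}.$$
Since $\|y_{\mathcal I}\|\ge\sqrt{kn}/2$, it follows that $|1/\kappa-1|\le C\theta$. Hence $\|z-x^0\|\le C\theta<\varepsilon$. □

This proves parts 2 and 3 of Proposition Sup.1.

*Finite precision.* The procedure draws its random numbers digit by digit and builds orthonormal bases from fresh Gaussian vectors. Each discontinuous test compares a threshold with a variable of polynomially bounded conditional density. The linear systems are polynomially well conditioned by the estimates above.

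The remaining step is the singular value decomposition of $M_\iota$. Given $W$ and $V_{\mathcal I}P$, this matrix is a translate of $\Pi_\iota\Gamma(I-P)D_\iota\Omega$. By (F1), its conditional density is w.h.p. bounded by $1$. The product of $\det M_\iota$ and the discriminant of $M_\iota^\top M_\iota$ is a nonzero integer polynomial of polynomial degree in the entries. By the Carbery–Wright small-ball inequality [18], its absolute value is at least $2^{-\mathrm{poly}(k)}$ w.h.p. The same then holds for all singular values and their gaps.

So w.h.p. the mask, and any polynomial number of digits of the real outputs, can be computed in polynomial time. This completes the proof of Proposition Sup.1. □

### Sup.2.4 Finishing the Proofs for Theorem 1 and Corollary 2

Write a Boolean circuit using AND gates whose inputs are literals. For a gate with inputs $a,b$ and output $o$, the polynomial
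$$ab-2ao-2bo+3o$$
is nonnegative on bits and vanishes exactly when $o=ab$. Sum these polynomials over all gates, and add one minus the output literal. The zeros of the resulting $f$ correspond bijectively to the satisfying assignments. For $k$ polynomial in the circuit size, $f$ and the modifications below are penalties.

For Theorem 1, take $\varphi=2\alpha(r)-\eta$. Since $g$ is strictly increasing, $(\pi-g(\varphi))/2\pi>r$.

Suppose the circuit has exactly one satisfying assignment. To find its $i$-th bit, sample Gaussian weights and apply Proposition Sup.1 with
$$f_0=f+s_i,\qquad f_1=f+1-s_i.$$
W.h.p. the mask has rate $r$, and there is exactly one consistent code $z^\diamond$. It lies within $1/n$ of $z^\iota$, where $\iota$ is the desired bit.

With probability at least $9/16-o(1)$, the assumed algorithm returns $\hat z$ with
$$\angle(\hat z,z^\diamond)\le\alpha(r)-\eta=\varphi/2-\eta/2 .$$
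Such a $\hat z$ is closer in angle to $z^\iota$ than to $z^{1-\iota}$. Repetition with fresh weights and majority voting recover every bit, and the resulting assignment can be checked. By the Valiant–Vazirani theorem [19], a randomized polynomial-time algorithm that finds unique satisfying assignments implies NP = RP.

For Corollary 2, choose $\varphi$ small enough that $(\pi-g(\varphi))/2\pi>r$. Take the one-variable penalty $f_0=s_1$, and take $f_1=f$. W.h.p. there are exactly $1+\#f$ consistent codes. □

## Sup.3 Proof for Theorem 3

We use only the first patch. By (F3), w.h.p. every nonzero input activates a fraction $1/2+o(1)$ of the rows of $W$, and the same holds for $V$. By a union bound, w.h.p. all maximal square submatrices of $W$ and $V$ have smallest singular value at least $2^{-\mathrm{poly}(k)}$.

If $n$ bright pixels are observed, one linear system gives $h(z^\diamond)$. A second system, formed from its $k$ largest entries, gives $z^\diamond$. This case always occurs when $r>1/2$, which proves (a), and also (b) for these rates.

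For $r\le1/4$, a uniformly random direction proves (b). We may therefore assume that $1/4<r\le1/2$, and that the set $S$ of observed dark pixels has size at least $rN-n\ge N/5$. Define
$$\hat h(z)=\frac{h(z)}{\|h(z)\|},\qquad \mathcal E(u)=\frac1N\sum_{i\in S}\sigma(v_i\cdot u).$$
Then $\mathcal E(\hat h(z^\diamond))=0$. By (F1), $\mathcal E$ is $2$-Lipschitz.

**Lemma Sup.7.** *For every $\beta>0$ there is a $K$ such that the following holds w.h.p. when $N\ge n^K$. For every $S$ with $|S|\ge N/5$, one can compute in polynomial time a subspace $U$ of dimension $O_\beta(1)$ such that every unit vector $u$ with $\mathcal E(u)=0$ is within $\beta$ of $U$.*

*Proof.* Choose $T$ such that independent standard Gaussians $\gamma_0,\dots,\gamma_T$ satisfy
$$\mathbb P\Big(\beta\max_{1\le j\le T}\gamma_j-|\gamma_0|\le1\Big)\le\frac1{20}.$$
Put $\nu=1/(100T)$. Let $\sigma_J=\sum_{j\le J}c_j\mathrm{He}_j$ be a truncation of the orthonormal Hermite expansion of $\sigma$ with $\mathbb E|\sigma-\sigma_J|(\gamma_0)\le\nu$. Here $|c_j|\le1$. Take $K=2J+1$.

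Let $\Psi_j(v)$ be the normalized symmetric Hermite tensor. It satisfies $\langle\Psi_j(v),u^{\otimes j}\rangle=\mathrm{He}_j(v\cdot u)$ for unit $u$, and its second-moment operator has norm $1$. Put
$$\Theta_j=\frac1N\sum_{i\in S}\Psi_j(v_i).$$
Over all $N$ rows, the empirical means of $\Psi_j(v)^{\otimes2}$ for $j\le J$, and of $v^{\otimes2J}$, have expected squared Frobenius error $O(n^{2J}/N)=o(1)$. This has two consequences w.h.p.

First, Cauchy–Schwarz gives $\|\Theta_j\|_F\le2$ for every $S$. Second, the empirical $2J$-th moment of $v_i\cdot u$ is bounded uniformly over unit $u$. By (F3), the empirical law of $v_i\cdot u$ also converges to $\mathcal N(0,1)$ uniformly in $u$. By uniform integrability, the empirical mean of $|\sigma-\sigma_J|(v_i\cdot u)$ is at most $2\nu$. Hence
$$\Big|\mathcal E(u)-\sum_{j\le J}c_j\langle\Theta_j,u^{\otimes j}\rangle\Big|\le2\nu\qquad(\|u\|=1).$$

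For $1\le j\le J$, view $\Theta_j$ as an $n\times n^{j-1}$ matrix. Let $U$ be spanned by all left singular vectors with singular value above $\nu/J^2$. Then $\dim U\le4J^5/\nu^2$. Replacing $u$ by its projection onto $U$, one tensor factor at a time, changes the sum above by at most $\nu$. So two unit vectors with the same projection have values of $\mathcal E$ within $6\nu$ of each other.

Suppose that a unit vector $u$ with $\mathcal E(u)=0$ has projection $x$ and distance $\rho>\beta$ from $U$. Take orthonormal $e_1,\dots,e_T\perp U$, and put $u_j=x+\rho e_j$. Then
$$\sum_j\mathcal E(u_j)\le6T\nu<1/10.$$
By the choice of $T$ and (F3), at most $N/10$ rows have $\max_jv_i\cdot u_j\le1$. So at least $N/10$ rows of $S$ have $\max_jv_i\cdot u_j>1$. This gives $\sum_j\mathcal E(u_j)\ge1/10$, a contradiction. □

**The algorithm.** Fix a small constant $\beta$.

1. Compute $U$ and a $\beta$-net of its unit ball.
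2. For each net point $x$ with $W^\top x\ne0$, form the candidate $z_x=W^\top x/\|W^\top x\|$.
3. Keep the candidates with $\mathcal E(\hat h(z_x))\le30\beta$.
4. Output the point $\hat z$ of minimum norm in the convex hull of the kept candidates.

The list has constant size, and these steps need only constant accuracy.

Some net point $x$ is within $2\beta$ of $\hat h(z^\diamond)$. By (F4) and $\|W\|\le2\sqrt n$, its candidate is within $12\beta$ of $z^\diamond/\|z^\diamond\|$. By (F4) and $g(\varphi)\le\varphi$, its normalized hidden vector is within $13\beta$ of $\hat h(z^\diamond)$. This candidate is therefore kept.

**The radius of the list.** Write $\|\hat z\|=\cos\alpha'$ with $\alpha'\in[0,\pi/2]$, and write $\hat z=\sum_xp_xz_x$ as a convex combination. By minimality, $z_x\cdot\hat z\ge\|\hat z\|^2$ for every kept candidate, with equality when $p_x>0$.

It follows that the inner products $z_x\cdot z_{x'}$ on the support lie in $[\cos2\alpha',1]$. This is also true when $\hat z=0$. Their mean with weights $p_xp_{x'}$ is $\cos^2\alpha'$, the midpoint of that interval.

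The function $s\mapsto\cos g(\arccos s)$ is convex, since its derivative is $1-\arccos(s)/\pi$. Bounding it by its chord and using (F4), we obtain
$$\Big\|\sum_xp_x\hat h(z_x)\Big\|^2\le\frac{1+\cos g(2\alpha')}2+o(1)=\cos^2\frac{g(2\alpha')}2+o(1).$$
The mean of $T'$ independent samples of $\hat h(z_x)$, drawn with probabilities $p_x$, has mean squared error at most $1/T'$. So there are vectors $u_1,\dots,u_{T'}$ among the kept $\hat h(z_x)$ whose mean $\bar u$ satisfies
$$\|\bar u\|\le\cos\frac{g(2\alpha')}2+\frac1{\sqrt{T'}}+o(1). \tag{Sup.8}$$

For each $u_j$, at most $30\sqrt\beta N$ rows of $S$ have $v_i\cdot u_j>\sqrt\beta$, by Markov's inequality. By (F3), at most $\sqrt\beta N$ rows have $0<v_i\cdot u_j\le\sqrt\beta$. Applying (F3) once more, the cone
$$\{v: v\cdot u_j\le0\text{ for all }j\}$$
has Gaussian measure at least $r-32T'\sqrt\beta$.

This cone has nonempty interior, because the $u_j$ have nonnegative entries. If it contains a spherical cap with center $v$ and radius $\rho$, then $-v\cdot u_j\ge\sin\rho$ for every $j$, so $\sin\rho\le\|\bar u\|$. By (F5) and (Sup.8),
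$$\sin\big(\pi(r-32T'\sqrt\beta)\big)\le\cos\frac{g(2\alpha')}2+\frac1{\sqrt{T'}}+o(1).$$

Choose $T'$ large and then $\beta$ small. The last inequality gives $g(2\alpha')\le\pi-2\pi r$ up to an arbitrarily small error. Since $r>1/4$, we may ensure that $\alpha'<\pi/2$ and $\alpha'\le\alpha(r)+\eta/2$.

Thus $\hat z\ne0$, and every kept candidate is within angle $\alpha'$ of it. One kept candidate is within angle $\eta/2$ of $z^\diamond$. Therefore $\angle(\hat z,z^\diamond)\le\alpha(r)+\eta$. All the events used depend only on the weights, so the bound holds for all masks and codes simultaneously. □
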